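# A SHORT PROOF OF A CORRECTED OPTIMALITY THEOREM FOR THE RISK PROBABILITY OF DISCOUNTED PIECEWISE DETERMINISTIC MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Huo, Cui and Wen (Kybernetika 60 (2024), Theorem 3.10) state that, under continuity-compactness and non-explosion conditions, the minimal risk probability is the unique solution of its optimality equation and is attained by a stationary policy. That theorem cannot be proved at full strength, because both assertions are false. We give counterexamples with bounded rates, bounded rewards and a constant discount factor. We then derive a corrected theorem from a single one-step identity. Under the continuity-compactness condition alone, the value function is the greatest solution and the limit of value iteration. Both original assertions hold under two further conditions: the no-jump term of the optimality operator is lower semicontinuous in the action, and under stationary policies almost every path with infinitely many jumps exceeds the target. Neither condition can be omitted.

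*Keywords:* piecewise deterministic Markov decision processes, risk probability criterion, optimality equation, optimal policy, counterexample

*Classification:* 90C40

## 1. INTRODUCTION

A piecewise deterministic Markov decision process (PDMDP) follows a deterministic flow between random jumps [3]. Under the risk probability criterion, the controller minimizes the probability that the total discounted reward is at most a given level. The earlier work relevant here falls into three groups.

(i) *Discrete time.* White [14], Wu and Lin [15], and Ohtsubo and Toyonaga [9] treat the remaining reward level as part of the state. Existence of optimal policies is already delicate there: Wu and Lin found an error in a lemma of White, and Ohtsubo and Toyonaga gave sufficient conditions for existence.

(ii) *Continuous time.* Huo, Zou and Guo [7] and Wen, Huo and Guo [13] use both non-explosion and a first passage condition. Huo, Cui and Wen [6] drop the latter. Their main result, [6, Theorem 3.10], asserts the following under continuity-compactness and non-explosion (Assumptions 3.1 and 3.2 below).

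> **(A)** The value function $U^*$ is the unique solution of $U=MU$ in the class $\mathcal U_m$ of Borel $[0,1]$-valued functions vanishing at negative levels.
>
> **(B)** Some stationary policy $f^*$ satisfies $U^*=M^{f^*}U^*$ and is optimal.

Similar conclusions are announced for semi-Markov models in [12], which we do not examine here.

(iii) *Reachability.* Exceeding the target means that the remaining level becomes negative. The problem therefore belongs to positive dynamic programming (Blackwell [1]) and to gambling theory (Dubins and Savage [4]). The martingale method used below comes from that theory. The closest treatment we know is by Chatterjee, Cinquemani and Lygeros [2], for discrete-time models with a strong Feller kernel. Non-uniqueness for reachability equations is studied by Tkachev and Abate [11].

Our aim is a simple proof of (A) and (B). Under the hypotheses of [6] no proof exists, since both statements fail. Compared with [6], this paper does three things.

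(i) It disproves (A) with a two-state example, and (B) with two examples in which no policy at all is optimal. We have not found these failures recorded elsewhere.

(ii) It proves that, under continuity-compactness, $U^*$ is the greatest solution and the limit of value iteration (Theorem 3.4). It then proves (A) and (B) in full after adding a semicontinuity condition and a termination condition (Theorem 3.5). One conditional expectation, Lemma 3.3, replaces the shifted policies and the inductions of [6, Lemma 3.6 and Theorems 3.7, 3.8]. Apart from the construction of the process and elementary integration theory, the only result we quote is a measurable selection theorem.

(iii) It describes what happens without termination. Under continuity-compactness and the semicontinuity condition, Theorem 3.7 gives exact criteria for uniqueness and for optimality of a stationary policy. Under the hypotheses of [6], with bounded rewards and a discount factor bounded away from zero, Theorem 3.8 gives uniqueness within a smaller class of functions.

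Section 2 recalls the model, Section 3 contains the positive results, and Section 4 contains the counterexamples.

## 2. THE CONTROL MODEL

We use the model of [6],
$$\{E,\ (A(x)\subseteq A,\ x\in E),\ q(\mathrm dy|x,a),\ \phi(x,t),\ r(x,a),\ \alpha(x)\}.$$

(a) The state space $E$ and the action space $A$ are Borel spaces. The sets $A(x)$ are nonempty, and $K=\{(x,a):a\in A(x)\}$ is Borel.

(b) The transition rate kernel $q$ is conservative and stable. We write $q_x(a)=-q(\{x\}|x,a)$.

(c) The flow $\phi$ is Borel, is continuous in time, and satisfies $\phi(x,t+s)=\phi(\phi(x,t),s)$.

(d) The reward rate $r$ and the discount factor $\alpha$ are nonnegative Borel functions.

An extended state is a pair $z=(x,\lambda)\in E\times\mathbb R$, where $\lambda$ is the reward level. Put
$$D(x,t)=e^{-\int_0^t\alpha(\phi(x,s))\mathrm ds},\qquad p(x,a,t)=e^{-\int_0^tq_{\phi(x,s)}(a)\mathrm ds},$$
$$\rho(x,a,t)=\int_0^tD(x,s)\,r(\phi(x,s),a)\,\mathrm ds,\qquad L(z,a,t)=\frac{\lambda-\rho(x,a,t)}{D(x,t)}.$$

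Let $S_0=0$, and let $S_n$ be the $n$th jump time. When $S_n<\infty$, the controller observes $Z_n=(X_n,\Lambda_n)$ and chooses an action $a_n\in A(X_n)$. Until the next jump this action is held, and the state is $\xi_s=\phi(X_n,s-S_n)$.

Given the past, with $Z_n=z=(x,\lambda)$ and $a_n=a$, there is no further jump with probability $p(x,a,\infty)$. In that case $S_k=\infty$ for all $k>n$. On the complementary event, $(S_{n+1}-S_n,X_{n+1})$ has the subprobability law
$$p(x,a,u)\,q(\mathrm dy|\phi(x,u),a)\,\mathrm du,\qquad 0<u<\infty,\quad y\ne\phi(x,u),\tag{1}$$
and $\Lambda_{n+1}=L(z,a,S_{n+1}-S_n)$. No reward is earned after $S_\infty=\lim_nS_n$.

As in [6], these formulas are understood to make sense: an action stays admissible along the flow, $L$ is finite for finite $t$, and the two alternatives have total mass one.

**Definition 2.1.** A *policy* $\pi=\{f_n\}\in\Pi$ chooses $a_n\in A(X_n)$ as a Borel function $f_n$ of the history $(Z_0,S_1,Z_1,\dots,S_n,Z_n)$. It is *Markov* if $a_n=f_n(Z_n)$, and *stationary* if $a_n=f(Z_n)$ for a single $f$. The set of stationary policies is $\Pi_s$.

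The Ionescu Tulcea theorem gives the law $P_z^\pi$ of the process started at $z$, with expectation $\mathbb E_z^\pi$. Let $\mathcal F_n$ be generated by the $n$th history. Let $C_n$ be the discounted reward earned before $S_n$, and let $C$ be the total discounted reward. The recursion for the levels gives, $P^\pi_{(x,\lambda)}$-almost surely,
$$C_n\uparrow C,\qquad \Lambda_n=(\lambda-C_n)\,e^{\int_0^{S_n}\alpha(\xi_s)\mathrm ds}\quad\text{on }\{S_n<\infty\}.\tag{2}$$

**Definition 2.2.** The *risk probability* and the *value function* are
$$U^\pi(z)=P_z^\pi(C\le\lambda),\qquad U^*(z)=\inf_{\pi\in\Pi}U^\pi(z).$$
A policy $\pi$ is *optimal* if $U^\pi=U^*$ on $E\times\mathbb R$.

Two events will be used throughout:
$$J=\{S_n<\infty\text{ for all }n\},\qquad \Gamma=J\cap\{C\le\lambda\}.$$
On $\Gamma$ the process jumps infinitely often and the reward never exceeds the target.

## 3. MAIN RESULTS

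Let $\mathcal U_m$ be the set of Borel functions $U:E\times\mathbb R\to[0,1]$ that vanish for $\lambda<0$. Its greatest element is $\mathbf 1(x,\lambda)=I_{\{\lambda\ge0\}}$. For $U\in\mathcal U_m$ and $a\in A(x)$, define
$$g(z,a)=I_{\{\rho(x,a,\infty)\le\lambda\}}\,p(x,a,\infty),$$
$$Q^aU(z)=\int_0^\infty\!\!\int_{E\setminus\{\phi(x,u)\}}U\big(y,L(z,a,u)\big)\,p(x,a,u)\,q(\mathrm dy|\phi(x,u),a)\,\mathrm du.$$
The operators of [6] are
$$M^aU(z)=g(z,a)+Q^aU(z),\qquad M^fU(z)=M^{f(z)}U(z),\qquad MU(z)=\inf_{a\in A(x)}M^aU(z).$$
They are monotone in $U$. Their values lie in $[0,1]$ and vanish for $\lambda<0$. By a *solution* we mean a function $U\in\mathcal U_m$ with $U=MU$.

The first two assumptions are those of [6].

**Assumption 3.1.**

(a) Each $A(x)$ is compact.

(b) The functions $r(x,a)$ and $q(\{y\}|x,a)$ are continuous in $a$ for all $x,y$.

(c) The function $a\mapsto Q^aU(z)$ is lower semicontinuous for all $z$ and all $U\in\mathcal U_m$.

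**Assumption 3.2.** $P_z^\pi(S_\infty=\infty)=1$ for all $z$ and all $\pi\in\Pi$.

The next two are the corrections.

**Assumption 3.3.** The function $a\mapsto g(z,a)$ is lower semicontinuous for every $z$.

**Assumption 3.4.** $P_z^f(\Gamma)=0$ for all $z$ and all $f\in\Pi_s$.

**Remark 3.1.** (a) In [6], Assumption 3.1(b) is printed with $c$ in place of $r$, and 3.1(c) with $\alpha(x)u$ in place of $\int_0^u\alpha(\phi(x,t))\mathrm dt$. We read both so that they match the operator $M$. In our counterexamples $\alpha$ is constant, so the two versions of (c) coincide.

(b) Assumption 3.3 holds if the action sets are finite. It also holds if a next jump is always certain, since then $g=0$.

We use the Arsenin–Kunugui theorem [8, Theorem 18.18]; see [5] for an earlier use in decision processes. It states that *if a Borel subset of a product of two Borel spaces has $\sigma$-compact sections over the first factor, then its projection to that factor is Borel, and the set contains the graph of a Borel map defined on the projection.*

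**Lemma 3.2.** Let Assumption 3.1 hold, and let $U\in\mathcal U_m$. Then $MU\in\mathcal U_m$, and for each $\varepsilon>0$ some $f\in\Pi_s$ satisfies $M^fU\le MU+\varepsilon$. If Assumption 3.3 also holds, one can take $\varepsilon=0$.

*Proof.* The function $H(z,a)=M^aU(z)$ is Borel. By Fatou's lemma, $\rho(x,a,\infty)$ and $\int_0^\infty q_{\phi(x,s)}(a)\mathrm ds$ are lower semicontinuous in $a$. Hence both factors of $g(z,\cdot)$ are upper semicontinuous, and so is their product. For real $c$, the set
$$\{a:H(z,a)<c\}=\bigcup_{s\in\mathbb Q}\{a:g(z,a)<s\}\cap\{a:Q^aU(z)\le c-s\}$$
is therefore $\sigma$-compact, since each term is the intersection of an open and a closed subset of the compact metrizable space $A(x)$.

It follows that $\{MU<c\}$, the projection of $\{H<c\}$, is Borel. A Borel selector of $\{H<MU+\varepsilon\}$ is the required $f$. Under Assumption 3.3, $H(z,\cdot)$ is lower semicontinuous. Then $\{H\le MU\}$ has nonempty compact sections, and we select from this set instead. □

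Fix an initial point $z=(x,\lambda)$. For $U\in\mathcal U_m$, put
$$Y_n^U=\begin{cases}U(Z_n),&S_n<\infty,\\ I_{\{C\le\lambda\}},&S_n=\infty.\end{cases}$$
This variable is $\mathcal F_n$-measurable, because $C=C_n$ when $S_n=\infty$. Note that $Y_0^U=U(z)$.

**Lemma 3.3.** For every $\pi\in\Pi$ and $U\in\mathcal U_m$, the following hold $P_z^\pi$-almost surely.

(a) For every $n\ge0$,
$$\mathbb E_z^\pi[Y_{n+1}^U\mid\mathcal F_n]=\begin{cases}M^{a_n}U(Z_n),&S_n<\infty,\\ I_{\{C\le\lambda\}},&S_n=\infty.\end{cases}\tag{3}$$

(b) Outside $\Gamma$, we have $Y_n^U=I_{\{C\le\lambda\}}$ for all large $n$. Consequently $\limsup_nY_n^U\le I_{\{C\le\lambda\}}$, both on and outside $\Gamma$.

*Proof.* (a) The case $S_n=\infty$ is immediate, so let $S_n<\infty$. By (1), the event that another jump occurs contributes $Q^{a_n}U(Z_n)$. If no jump occurs, then
$$C=C_n+e^{-\int_0^{S_n}\alpha(\xi_s)\mathrm ds}\rho(X_n,a_n,\infty).$$
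By (2), $C\le\lambda$ is then equivalent to $\rho(X_n,a_n,\infty)\le\Lambda_n$. So this event contributes $g(Z_n,a_n)$.

(b) Outside $J$ the claim follows from the definition. On $J\cap\{C>\lambda\}$, (2) gives $\Lambda_n<0$ for large $n$, and hence $Y_n^U=0$. On $\Gamma$ we have $Y_n^U\le1=I_{\{C\le\lambda\}}$. □

**Theorem 3.4.** Under Assumption 3.1, $M^n\mathbf 1\downarrow U^*$, and $U^*$ is the greatest solution of $U=MU$.

*Proof.* Let $U$ be a solution and $\pi$ any policy. Since $M^aU\ge U$, (3) shows that $\mathbb E_z^\pi Y_n^U$ is nondecreasing in $n$. By Fatou's lemma and Lemma 3.3(b),
$$U(z)\le\lim_n\mathbb E_z^\pi Y_n^U\le U^\pi(z).$$
Thus every solution is at most $U^*$.

The functions $V_n=M^n\mathbf 1$ decrease to some $V\in\mathcal U_m$. By dominated convergence,
$$MV=\inf_a\inf_nM^aV_n=\inf_n\inf_aM^aV_n=V.$$
So $V$ is a solution, and $V\le U^*$.

For the reverse inequality, fix $n$ and $\varepsilon>0$. Lemma 3.2 gives a Markov policy $\pi$ with $M^{f_k}V_{n-k-1}\le V_{n-k}+\varepsilon$ for $0\le k<n$. By (3), the numbers $\mathbb E_z^\pi Y_k^{V_{n-k}}$, $0\le k\le n$, increase by at most $\varepsilon$ at each step. By (2), $Y_n^{\mathbf 1}=I_{\{C_n\le\lambda\}}\ge I_{\{C\le\lambda\}}$. Hence
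$$U^*(z)\le U^\pi(z)\le\mathbb E_z^\pi Y_n^{\mathbf 1}\le V_n(z)+n\varepsilon.$$
Letting $\varepsilon\downarrow0$ and then $n\to\infty$ gives $U^*\le V$. □

The corrected form of [6, Theorem 3.10] now takes a few lines.

**Theorem 3.5.** Under Assumptions 3.1, 3.3 and 3.4, the following hold.

(a) $U^*$ is the unique solution of $U=MU$ in $\mathcal U_m$.

(b) There is $f^*\in\Pi_s$ with $U^*=M^{f^*}U^*$, and every such $f^*$ is optimal.

*Proof.* Let $U$ be any solution. By Lemma 3.2, there is $f\in\Pi_s$ with $U=M^fU$. For any such $f$, (3) gives $\mathbb E_z^fY_n^U=U(z)$ for all $n$. By Lemma 3.3(b) and dominated convergence outside $\Gamma$,
$$U^f(z)-U(z)=\lim_n\mathbb E_z^f\big[(1-Y_n^U)I_\Gamma\big].\tag{4}$$
The right side vanishes by Assumption 3.4. With Theorem 3.4 we obtain
$$U\le U^*\le U^f=U.$$
Since $U^*$ is itself a solution, this proves both parts. □

The history-dependent policy $\pi^*$ in [6, Theorem 3.10(b)] applies $f^*$ to levels recomputed from the history. These levels equal $\Lambda_n$ almost surely, so $\pi^*$ is optimal as well.

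**Remark 3.6.** The two added assumptions repair two steps of [6].

(a) The proof of [6, Theorem 3.7(b)] infers $\lim_nP_z^f(S_n<\infty)=0$ from non-explosion. This limit is $P_z^f(J)$, which equals $1$ when the jump times form a Poisson process. Since $\Gamma\subseteq J$, the property used in that proof implies Assumption 3.4.

(b) The proof of [6, Lemma 3.3(b)] selects an exact minimizer of $M^aU$. Assumption 3.1 makes $g$ only upper semicontinuous, and a minimizer need not exist; see Example 4.3.

Theorem 3.5 does cover the production model of [6, Example 4.2]. Its action sets are finite, and each jump enters the absorbing state with probability at least $1/5$.

Without Assumption 3.4, the same identities show exactly when each conclusion holds. Part (b) below is the "thrifty and equalizing" criterion of [4, 2] in the present setting. The compactness step in part (a) is standard; see [10].

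**Theorem 3.7.** Let Assumptions 3.1 and 3.3 hold, and put
$$U_*(z)=\inf_{\pi\in\Pi}P_z^\pi\big(\{C\le\lambda\}\setminus J\big).$$

(a) $M^n0\uparrow U_*$, and $U_*$ is the least solution. Hence (A) holds if and only if $U_*=U^*$.

(b) A policy $f\in\Pi_s$ is optimal if and only if $U^*=M^fU^*$ and $\mathbb E_z^f[(1-Y_n^{U^*})I_\Gamma]\to0$ for every $z$.

*Proof.* Formula (4) uses only the relation $U=M^fU$, so it is available here.

(a) If $U$ is a solution, choose $f$ with $U=M^fU$. Then (4) gives $U(z)\ge U^f(z)-P_z^f(\Gamma)\ge U_*(z)$.

The functions $W_n=M^n0$ increase to some $W\in\mathcal U_m$, and $W\le MW$ by monotonicity. For fixed $z$, the sets $\{a:M^aW_n(z)\le W(z)\}$ are nonempty, compact and decreasing. A common point $a$ satisfies $M^aW(z)\le W(z)$ by monotone convergence. Thus $W$ is a solution, and so $W\ge U_*$.

For any $\pi$, (3) shows that $\mathbb E_z^\pi Y_k^{W_{n-k}}$ is nondecreasing in $k\le n$. Therefore
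$$W_n(z)\le\mathbb E_z^\pi Y_n^0=P_z^\pi(C\le\lambda,\ S_n=\infty),$$
which gives $W\le U_*$.

(b) By (3), $(M^f)^n\mathbf 1(z)=\mathbb E_z^fY_n^{\mathbf 1}=P_z^f(C_n\le\lambda)$, and this decreases to $U^f(z)$. Dominated convergence gives $U^f=M^fU^f$. So an optimal $f$ satisfies $U^*=M^fU^*$. Both implications now follow from (4) with $U=U^*$. □

Non-explosion has not been used so far. It yields uniqueness in a smaller class of functions. The idea of using right-continuity and a boundary condition in the level comes from the discrete-time theory [14, 15, 9].

**Theorem 3.8.** Let Assumptions 3.1 and 3.2 hold. Suppose that $r$ is bounded and that $\alpha\ge\alpha_0>0$.

(a) $U^*$ is the unique solution that is right-continuous in $\lambda$ and satisfies $\inf_xU(x,\lambda)\to1$ as $\lambda\to\infty$.

(b) If $f\in\Pi_s$ and $U^*=M^fU^*$, then $0\le U^f(z)-U^*(z)\le P_z^f(C=\lambda)$ for every $z=(x,\lambda)$.

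*Proof.* (a) The set of laws of $C$ attainable from $(x,\lambda)$ does not depend on $\lambda$. Indeed, a policy can compute from its history the levels belonging to any other initial level, and act on those. Hence $U^*(x,\cdot)$ is an infimum of distribution functions. It is therefore nondecreasing and upper semicontinuous, and so right-continuous. It equals $1$ for $\lambda\ge\sup r/\alpha_0$. Thus $U^*$ has both properties.

Let $U$ be any solution with these properties, and let $\varepsilon>0$. Choose a Markov policy $\pi$ with $M^{f_n}U\le U+\varepsilon2^{-n-1}$ for all $n\ge0$. By (3), $\mathbb E_z^\pi Y_n^U\le U(z)+\varepsilon$.

On $J\cap\{C<\lambda\}$, (2) and non-explosion give $\Lambda_n\ge(\lambda-C)e^{\alpha_0S_n}\to\infty$. Together with Lemma 3.3(b), this shows that $Y_n^U\to1$ almost surely on $\{C<\lambda\}$. By Fatou's lemma and the first paragraph, for every $\mu<\lambda$,
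$$U^*(x,\mu)\le P_z^\pi(C<\lambda)\le U(x,\lambda)+\varepsilon.\tag{5}$$
Letting $\varepsilon\downarrow0$ and then $\lambda\downarrow\mu$ gives $U^*\le U$. Theorem 3.4 gives the reverse inequality.

(b) The second inequality in (5) holds with $U=U^*$, $\pi=f$ and $\varepsilon=0$. So $P_z^f(C<\lambda)\le U^*(z)\le P_z^f(C\le\lambda)$. □

Under Assumptions 3.1, 3.3 and 3.4, the preceding results give the following procedure for computing $U^*(z)$ to a tolerance $\varepsilon>0$.

**The value iteration algorithm.**

*Step 1.* Set $W_0=0$ and $V_0=\mathbf 1$.

*Step 2.* Compute $W_{n+1}=MW_n$ and $V_{n+1}=MV_n$.

*Step 3.* Stop when $V_n(z)-W_n(z)<\varepsilon$.

At every stage $W_n\le U^*\le V_n$. Both bounds converge pointwise to $U^*$ by Theorems 3.4, 3.5 and 3.7, so the procedure stops.

## 4. EXAMPLES

In all three examples $\alpha\equiv1$ and $1\le r\le2$. The jump rates are at most $2$, so Assumption 3.2 holds. In the first two examples the action sets are finite, so Assumptions 3.1 and 3.3 hold as well.

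**Example 4.1.** (Statement (A) is false.) Let $E=\{0,1\}$, with a single action, $\phi(x,t)=x$ and $r\equiv1$. The state switches at rate $1$. Then $C=1$ almost surely, so $U^*(x,\lambda)=I_{\{\lambda\ge1\}}$. Here $g=0$ and
$$MU(x,\lambda)=\int_0^\infty U\big(1-x,\ 1+e^u(\lambda-1)\big)e^{-u}\,\mathrm du.$$
The level update preserves the sign of $\lambda-1$. Hence $cU^*$ is a solution for every $c\in[0,1]$, and so is $I_{\{\lambda>1\}}$. This disproves (A). It also shows that neither of the two conditions on $U$ in Theorem 3.8(a) can be dropped.

The failure is not peculiar to this model. Whenever the jump rates are bounded away from zero, we have $g=0$ and $M0=0$. Then (A) fails unless $U^*$ vanishes identically.

**Example 4.2.** (Statement (B) is false, even with two actions.) We adapt the familiar example from gambling theory and positive dynamic programming in which it always pays to wait one more step.

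Let $E=\{1,2,\dots\}\cup\{b,w\}$ and $\phi(x,t)=x$. There are no jumps from $b$ or $w$. The reward rate is $2$ at $w$ and $1$ elsewhere. The two actions act as follows at an integer state $k$.

- Under *continue*, the process jumps to $k+1$ at rate $1$.
- Under *stop*, it jumps to $b$ at rate $2^{-k}$ and to $w$ at rate $1-2^{-k}$.

Start from $z=(1,1)$. If $T\le\infty$ is the entrance time to $w$, then $C=1+e^{-T}$. So the risk is the probability of never entering $w$. Continuing up to state $k$ and then stopping has risk $2^{-k}$. Hence $U^*(z)=0$.

For an arbitrary policy $\pi$, let $\kappa$ be the state at which *stop* is first chosen, with $\kappa=\infty$ if it is never chosen. Then
$$U^\pi(z)=P_z^\pi(\kappa=\infty)+\sum_{k\ge1}2^{-k}P_z^\pi(\kappa=k)>0.$$
Thus no policy is optimal. Together with Example 4.1, this shows that Assumption 3.4 cannot be omitted from either part of Theorem 3.5.

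**Example 4.3.** (Statement (B) is false, even with at most one jump.) Let $E=\mathbb R\cup\{b\}$, where $b$ is an isolated point, and let $A(x)=[0,1]$ for all $x$. The state $b$ is fixed by the flow, has no jumps, and has reward rate $1$. For real $x$, put
$$\phi(x,t)=x+t,\qquad r(x,a)=1+aI_{\{x\ge1\}},\qquad q(\cdot|x,a)=(1+a)I_{\{x<1\}}(\delta_b-\delta_x).$$

Assumptions 3.1(a) and (b) are clear. For $x<1$,
$$Q^aU(x,\lambda)=\int_0^{1-x}U\big(b,\ 1+e^u(\lambda-1)\big)(1+a)e^{-(1+a)u}\,\mathrm du,$$
which is continuous in $a$. At all other states $Q^aU=0$. So Assumption 3.1(c) holds. There is at most one jump, so Assumption 3.4 holds too.

Start from $z=(0,1)$ with action $a$. If a jump occurs, then $C=1$. With probability $e^{-1-a}$ no jump occurs, and then $C=1+a/e$. Since $U^*(b,1)=1$, every policy $\pi$ with first action $a$ satisfies
$$U^\pi(z)=M^aU^*(z)=\begin{cases}1,&a=0,\\ 1-e^{-1-a},&0<a\le1.\end{cases}$$
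The infimum $U^*(z)=1-e^{-1}$ is not attained. So no policy is optimal, and no $f\in\Pi_s$ satisfies $U^*=M^fU^*$. Hence Assumption 3.3 cannot be omitted from Theorem 3.5(b).
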